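# Metastability in Mixed Weighted-Average and Weighted-Median Opinion Dynamics on Lattices: The Consensus-Delaying Role of Sparse Weighted-Median Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that is certain to agree may need a very long time to do so. Cheng and Mei characterized the networks on which a mixture of weighted-average (WA) and weighted-median (WM) individuals reaches consensus from every initial condition. We show that this guarantee cannot be strengthened to a polynomial time bound, even on the $L\times L$ torus with equal weights and a vanishing fraction of randomly placed WM individuals. Let each individual be WM independently with probability $p=o(L^{-1/2})$, and fix a tolerance and a common inertia coefficient. With high probability the consensus criterion holds, and the consensus time from the worst initial condition is
$$L^{O(1)}\exp\big((\tfrac12+o(1))\,pL\big).$$
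The lower bound holds for arbitrary individual-specific inertia. Among $n=L^2$ individuals, polynomial-time consensus is therefore lost beyond order $\sqrt n\log n$ WM individuals, whereas the criterion survives up to order $n^{3/4}$. We also prove that every nonempty periodic placement of WM individuals on a symmetric finite-range lattice makes the worst-case time grow at least exponentially in the side length. Such placements show that the criterion does not extend to infinite networks.

## 1. Introduction

### 1.1. Background and motivation

Whether interpersonal influence produces agreement depends on how individuals aggregate the opinions they hear. Cheng and Mei [1] study networks in which some individuals move toward a weighted average (WA) of their neighbors' opinions and the others toward a weighted median (WM). They prove that consensus is reached from every initial condition exactly when there are no two disjoint *type-dependent cohesive sets*. They leave convergence-time estimates for future work.

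Their simulations suggest that the criterion also predicts what happens within a moderate horizon. In their experiments with twelve individuals, every run that satisfies it reaches the prescribed tolerance. On a large undirected network where almost everyone averages, one might then expect a consensus time close to that of pure averaging. Is the criterion a guarantee of reasonably fast consensus in this favorable situation? If not, how many WM individuals does it take to slow the group down?

We answer both questions on the square torus. The slowdown does not come from cohesive groups. A single WM individual on a slope of the opinion profile has two neighbors above it and two below, and it stays put until one of them passes it. It therefore resists change in either direction, much like dry friction. These small resistances accumulate across the network and hold an opinion front in place.

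### 1.2. Literature review

*Weighted-average models.* For DeGroot averaging [2] with equal weights and fixed inertia on a connected undirected graph, the consensus time is polynomial in the number of individuals. Exponential times can occur when the graph varies in time [3]. On the $L\times L$ torus the time has order $L^2$, the mixing time of the lazy random walk.

*Weighted-median models.* The WM mechanism was introduced in [4]. Mei et al. [5] describe its equilibria and consensus conditions through cohesive sets. Amir, Baldasso and Beilin [6] study a median process on infinite graphs, including $\mathbb Z^2$. When everyone on the square lattice takes medians, any $2\times2$ block can sustain an opinion of its own. In our main regime no such block of WM individuals is present.

*Mixed WA–WM models.* The closest work is [1], whose criterion removes the structural assumptions of an earlier theorem of Wu et al. discussed there. The convergence proof in [1] uses averaged nonexpansive iteration. The general rate for such iterations [7] bounds the equilibrium residual, which can be small while opinions remain far apart. We know of no published estimate of the consensus time of the mixed model.

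*Related techniques.* Our lower bound is close in spirit to the pinning of interfaces by random obstacles, for which Dirr, Dondl and Scheutzow [8] assemble barriers from local potentials. Adding a corrector to a smooth test function is a standard device in homogenization [9]. Our upper bound estimates differences between two points by moving them in opposite directions, as in reflection coupling [10] and the method of Andrews and Clutterbuck [11].

### 1.3. Statement of contributions

Throughout, the consensus time is the time needed to reach a fixed relative tolerance from the worst initial condition.

First, we treat any fixed nonempty periodic placement of WM individuals on a symmetric finite-range lattice. However sparse the placement, the consensus time on the torus of side $L$ is at least exponential in $L$. On the infinite lattice there is a bounded dissensus equilibrium, even when the whole population is the only type-dependent cohesive set (Theorem 2).

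Second, we determine the exponent for independent random placement on the square torus (Theorems 6 and 9). Let there be $n=L^2$ individuals with a common inertia coefficient, of whom $m$ are WM in expectation. With high probability there are three regimes.

| Expected number of WM individuals | Criterion of [1] | Consensus time |
|---|---|---|
| $m=O(\sqrt n\log n)$ | holds | $n^{O(1)}$ |
| $\sqrt n\log n\ll m\ll n^{3/4}$ | holds | $\exp\big((\frac12+o(1))\,m/\sqrt n\big)$ |
| $m\gg n^{3/4}$ | fails | infinite |

The lower bound in the middle regime also holds for arbitrary individual-specific inertia.

*Organization.* Section 2 defines the model. Section 3 proves the lower bounds and then the matching upper bound. Section 4 concludes.

## 2. Notation and model setup

### 2.1. Lattice networks and local opinion aggregation

Let $a$ be a probability distribution on $\mathbb Z^d$ with $a(e)=a(-e)$, whose support $\mathcal E$ is finite and generates $\mathbb Z^d$. The associated *lattice network* has node set $\mathcal V=(\mathbb Z/L\mathbb Z)^d$ with $L$ large, and individual $i$ gives weight $a(e)$ to $i+e$. The *square torus* is the case $d=2$, $\mathcal E=\{(\pm1,0),(0,\pm1)\}$, $a\equiv\frac14$ on $\mathcal E$.

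We also call individuals sites, and write $|i-j|$ for Euclidean distance on the torus. For $f:\mathcal V\to\mathbb R$, put
$$\nabla_ef(i)=f(i+e)-f(i),\qquad |\nabla f|=\max_{e\in\mathcal E}|\nabla_ef|,\qquad \Delta f=\sum_e a(e)\nabla_ef .$$

Let $W\subseteq\mathcal V$ be the set of WM individuals. For $i\notin W$, the response to an opinion vector $x$ is $F_{0,i}(x)=\sum_ea(e)x_{i+e}$. For $i\in W$, it is the minimizer of $t\mapsto\sum_ea(e)|t-x_{i+e}|$ nearest to $x_i$. We use the following direct consequence of this definition.

**(M)** Let $i\in W$. Then $F_{0,i}(x)\ge t$ if $i$ gives more than half of its weight to $\{j:x_j\ge t\}$. Exactly half suffices if also $x_i\ge t$.

### 2.2. Discrete-time dynamics and problem statement

Given inertia coefficients $\gamma_i\in(0,1)$, opinions evolve by
$$x_i(k+1)=F_{\gamma,i}(x(k))=\gamma_ix_i(k)+(1-\gamma_i)F_{0,i}(x(k)).\tag{1}$$
The maps $F_0$ and $F_\gamma$ are monotone and nonexpansive in the maximum norm [1, Lemmas 2 and 7]. By their definition, they commute with $x\mapsto sx+b\mathbf 1$ for all real $s,b$. In particular, $\mathbf 1-x(k)$ is a solution whenever $x(k)$ is.

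A nonempty set is *type-dependent cohesive* if its WA members give it all their weight and its WM members give it at least half. The *consensus criterion* requires that no two such sets be disjoint. On a finite network, it is equivalent to consensus from every initial condition [1, Theorem 12].

Write $D(x)=\max_ix_i-\min_ix_i$. For a fixed $\varepsilon\in(0,1)$, the *consensus time* is
$$T_\varepsilon=\inf\{k: D(x(k))\le\varepsilon D(x(0))\text{ for every }x(0)\}.$$
If $T_\varepsilon<\infty$, then every solution reaches consensus, so the criterion holds.

*Problem statement.* We ask how $T_\varepsilon$ grows with $L$ when $W$ is sparse. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$.

## 3. Theoretical analysis

We first reduce lower bounds to the construction of one auxiliary function, a *corrector*. We build correctors for periodic and for random placements, and then reuse the random ones for the upper bound.

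### 3.1. Persistence of opinion bands

Fix $\nu\in\mathbb Z^d$ with $\nu_1=1$, and let $b=\max_{e\in\mathcal E}|\nu\cdot e|$. For integers $t$ and $h\ge1$, define the band
$$B_{t,h}=\{i:\operatorname{dist}(\nu\cdot i-t,L\mathbb Z)<h\}.$$

**Lemma 1 (Persistence of bands).** *Consider system (1) on a lattice network with arbitrary inertia coefficients. Suppose that $\varphi:\mathcal V\to\mathbb R$ and $\lambda>0$ satisfy*
$$\sum_ea(e)\exp\big(\lambda(\pm\nu\cdot e-\nabla_e\varphi(i))\big)\le1\qquad(i\notin W,\text{ both signs}),\tag{2}$$
$$\nabla_e\varphi(i)\ge-|\nu\cdot e|\qquad(i\in W,\ e\in\mathcal E).\tag{3}$$
*Put $\zeta=\exp(-\lambda(h-2b-2\|\varphi\|_\infty))$. If $x(0)\ge0$ everywhere and $x(0)\ge1$ on $B_{t,h}$, then $x_i(k)\ge1-(k+1)\zeta$ whenever $\nu\cdot i\equiv t\pmod L$. Consequently,*
$$T_\varepsilon\ge\tfrac{1-\varepsilon}4\exp\big(\lambda(\lfloor L/4\rfloor-2b-2\|\varphi\|_\infty)\big).\tag{4}$$

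*Proof.* Let $s(i)=\operatorname{dist}(\nu\cdot i-t,L\mathbb Z)$ and
$$v_i=1-\exp\big(\lambda(s(i)-h-\varphi(i)+\|\varphi\|_\infty)\big).$$
Then $v\le1$ everywhere and $v\le0$ outside the band, so $v\le x(0)$. Also $v_i\ge1-\zeta$ when $s(i)\le2b$.

We claim that $F_0(v)\ge v-\zeta\mathbf 1$. If $s(i)<b$, every neighbor of $i$ has $v\ge1-\zeta$, and the claim holds at $i$.

If $s(i)\ge b$, choose the sign for which $\nu\cdot i-t\equiv\pm s(i)$. Then $s(i+e)\le s(i)\pm\nu\cdot e$, so
$$1-v_{i+e}\le(1-v_i)\exp\big(\lambda(\pm\nu\cdot e-\nabla_e\varphi(i))\big).$$
For $i\notin W$, (2) gives $F_{0,i}(v)\ge v_i$. For $i\in W$, (3) gives $v_{i+e}\ge v_i$ whenever $\pm\nu\cdot e\le0$. By symmetry these directions carry at least half of the weight, so (M) gives $F_{0,i}(v)\ge v_i$. This proves the claim.

It follows that $F_\gamma(v)\ge v-\zeta\mathbf 1$, and monotonicity yields $x(k)\ge v-k\zeta\mathbf 1$. This is the first assertion.

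For (4), take $h=\lfloor L/4\rfloor$, so that $B_{0,h}$ and $B_{2h,h}$ are disjoint. Let $x(0)$ be the indicator of the first band. Apply the first assertion to $x$ on the first band and to $\mathbf 1-x$ on the second. We obtain $D(x(k))\ge1-2(k+1)\zeta$. Since $T_\varepsilon\ge1$, this implies (4). ∎

**Theorem 2 (Periodic placements).** *Fix the weights $a$, an integer $r\ge1$, and a nonempty set $W\subseteq\mathbb Z^d$ invariant under $r\mathbb Z^d$.*

1. *There is $c>0$ such that $T_\varepsilon\ge c(1-\varepsilon)\exp(cL)$ for all large multiples $L$ of $r$ and all inertia coefficients.*
2. *On the infinite network $\mathbb Z^d$, system (1) has a bounded nonconstant equilibrium.*
3. *Suppose that $a(0)<\frac12$, no two WM individuals are adjacent, and the WA individuals induce a connected subgraph of $\mathbb Z^d$. Then the whole population is the only type-dependent cohesive set, both on these tori and on $\mathbb Z^d$.*

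*Proof.* Choose $\nu=(1,M,\dots,M^{d-1})$ with $M$ so large that $\nu\cdot e\ne0$ for all nonzero $e\in\mathcal E$. Let $p>0$ be the density of $W$. The random walk with steps $a$ on $(\mathbb Z/r\mathbb Z)^d$ is symmetric and irreducible, so the mean-zero function $p-1_W$ is in the range of $\Delta$. After scaling and shifting, we obtain a periodic $\varphi$ with $0\le\varphi\le1$ and $\Delta\varphi>0$ off $W$.

Condition (3) holds because $|\nabla\varphi|\le1$. The left side of (2) equals $1$ at $\lambda=0$ and has derivative $-\Delta\varphi(i)<0$ there. By periodicity, (2) holds for some $\lambda>0$ independent of $L$. Statement 1 follows from (4).

On $\mathbb Z^d$, put
$$v^\pm_i=\max\{0,\,1-\exp(\lambda(\mp\nu\cdot i-\varphi(i)+1))\}.$$
The computation in Lemma 1, together with monotonicity, gives $F_0(v^\pm)\ge v^\pm$. The two functions have disjoint supports, so $v^+\le\mathbf 1-v^-$. Since $F_0(\mathbf 1-v^-)\le\mathbf 1-v^-$, the iterates $F_0^k(v^+)$ increase to a limit between $v^+$ and $\mathbf 1-v^-$. Each response is continuous in finitely many opinions, so the limit is an equilibrium. It tends to $1$ as $\nu\cdot i\to+\infty$ and to $0$ as $\nu\cdot i\to-\infty$, which proves statement 2.

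Under the assumptions of statement 3, a WM member of a type-dependent cohesive set must have a WA neighbor in the set. Every such set therefore contains a WA individual. It then contains all WA individuals and all their neighbors, that is, everyone. ∎

Statement 3 covers $W=r\mathbb Z^2$ with $r\ge2$ on the square lattice. It also covers $W=r\mathbb Z$ with $r\ge3$ on the ring lattice $\mathcal E=\{\pm1,\pm2\}$.

**Remark 3 (Random initial opinions on a ring).** In Theorem 2, take $d=1$ and independent uniform initial opinions in $[0,1]$. W.h.p. there is a run of $c\log L$ consecutive opinions within $(1-\varepsilon)/4$ of $1$, and another such run near $0$, for a small $c>0$. Lemma 1 with $h$ of order $\log L$ then keeps the diameter above $\varepsilon$ for $L^{c'}$ steps, for some $c'>0$.

### 3.2. Correctors for random placements

From now on the network is the square torus, and each site belongs to $W$ independently with probability $p=p(L)$. Unless stated otherwise, $p=o(L^{-1/2})$. Put
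$$q=\max\{p,(\log L)/L\},\qquad R=L^{1/20}.$$
Error terms refer to $L\to\infty$ and are uniform over sites. Their constants may depend on parameters fixed beforehand.

Since $L^2p^4\to0$ and $L^2R^8p^5\to0$, union bounds give two sparsity properties.

**(S1)** For each fixed $\ell$, w.h.p. every ball of radius $\ell$ contains at most three WM sites.

**(S2)** W.h.p. every ball of radius $2R$ contains at most four WM sites.

Let $G$ be the Green function of the torus, defined by $\Delta G=L^{-2}-1_{\{0\}}$ and $\sum_zG(z)=0$. The potential kernel of $\mathbb Z^2$ is
$$\mathfrak a(z)=\frac1{(2\pi)^2}\int_{[-\pi,\pi]^2}\frac{1-\cos(t\cdot z)}{1-\frac12(\cos t_1+\cos t_2)}\,dt .$$
It is harmonic off the origin, and its first values are [12, §15]
$$\mathfrak a(0)=0,\quad\mathfrak a(1,0)=1,\quad\mathfrak a(1,1)=4/\pi,\quad\mathfrak a(2,0)=4-8/\pi .$$

**Lemma 4 (Potentials).**

1. *We have $\|G\|_\infty=O(\log L)$ and $|\nabla G(z)|\le C_0/(1+|z|)$ for an absolute constant $C_0\ge1$. For fixed $z$, $G(0)-G(z)\to\mathfrak a(z)$.*
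2. *Let $J\subset\mathbb Z^2$ have at most three points, and let $U=-\sum_{w\in J}\mathfrak a(\cdot-w)$. At each $w\in J$, at least three directions satisfy $\nabla_eU(w)\le-0.08$.*

*Proof.* Fourier inversion gives
$$G(z)=L^{-2}\sum_{t\ne0}\frac{\cos(t\cdot z)}{1-\frac12(\cos t_1+\cos t_2)},\qquad t\in\tfrac{2\pi}L\mathbb Z^2\cap(-\pi,\pi]^2 .$$
The denominator has order $|t|^2$, which gives the bound on $\|G\|_\infty$. The limit follows by Riemann sums.

For the gradient, assume by symmetry that $|z_1|\le z_2\le L/2$, and sum over $t_2$ first. The terms with $t_1=0$ give a constant minus $2|z_2|(L-|z_2|)/L^2$, whose increments are $O(1/L)$. Each $t_1\ne0$ contributes
$$\frac{2\cos(t_1z_1)}{L\sinh\mu}\sum_{l\in\mathbb Z}\exp(-\mu|z_2+lL|),\qquad\cosh\mu=2-\cos t_1 .$$
Here $\mu$ has the order of $|t_1|\ge2\pi/L$. The increments of this term in either coordinate are therefore $O(L^{-1}\exp(-c|t_1|z_2))$. Summing over $t_1$ gives $O(1/(1+z_2))$, which proves statement 1.

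The function $\nabla_e\mathfrak a$ is harmonic off $\{0,-e\}$ and tends to zero at infinity by statement 1. The maximum principle and the listed values show that $\mathfrak a$ changes by at most $3-8/\pi<0.46$ across any edge not containing $0$. Hence $\nabla_eU(w)\le-1+2(0.46)$ whenever $w+e\notin J$.

This proves statement 2 unless $J$ consists of $w$ and two of its neighbors. In that case $U(w)=-2$, while $U\le-1-4/\pi<-2.08$ at both of those neighbors. ∎

We need three correctors. The main one, $\chi$, accounts for isolated WM individuals. The function $\xi$ absorbs second-order errors near WM individuals, and $\omega$ handles the rare pairs and triples.

**Lemma 5 (Correctors).** *Fix $\eta\in(0,0.01]$. There are constants $r,\theta,K>0$ with the following property. Let $Z$ be the set of sites within distance $r$ of $W$, and let $I$ be the set of WM sites with no other WM site within distance $r$. Define the convolutions*
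$$\chi=G*1_I,\qquad\xi=\theta\,G*1_Z,\qquad\omega=100\,G*1_{W\setminus I}.$$
*Then w.h.p. the following statements hold.*

1. *The three functions have maximum norm $o(L)$ and increments bounded by $K$. Every ball of radius $R$ contains at most $K$ sites of $Z$.*
2. *For some $\theta'\in[0,\eta q]$,*
$$\Delta\chi=p+o(q)-1_I,\qquad\Delta\xi=\theta'-\theta1_Z,\qquad\Delta\omega=o(q)-100\cdot1_{W\setminus I}.$$
3. *Everywhere $|\nabla\xi|\le\eta$. Off $Z$, also $|\nabla\chi|,|\nabla\omega|\le\eta$.*
4. *On $I$, $|\nabla_e\chi+1|\le\eta$ for every $e$, and $|\nabla\omega|\le\eta$.*
5. *At each site of $W\setminus I$, $|\nabla\chi|\le\eta$, and $\nabla_e\omega\le-7$ for at least three directions.*

*Proof.* Choose an integer $r\ge800C_0/\eta$, and put $\theta=\eta/(8C_0(2r+1)^2)$.

Chebyshev's inequality gives $|W|/L^2=p+o(q)$ w.h.p. The expectation of $|W\setminus I|/L^2$ is $O(p^2)$, so this ratio is $o(q)$ w.h.p. Also $|Z|\le(2r+1)^2|W|$. Since $\Delta(G*f)=L^{-2}\sum_zf(z)-f$, statement 2 follows.

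Let $f$ be any of $1_I$, $1_Z$ and $1_{W\setminus I}$. The variables $f(z)$ have a common mean $\bar f=O(p)$, and $f(z)$ depends only on the types within distance $r$ of $z$. Greedy coloring splits the torus into at most $(4r+1)^2$ classes, within each of which these variables are independent. For deterministic coefficients $c_z$, Bernstein's inequality in each class gives, with probability $1-O(L^{-3})$,
$$\sum_zc_z(f(z)-\bar f)=O\Big(\sqrt{p\log L\,\textstyle\sum_zc_z^2}+\log L\,\max_z|c_z|\Big).\tag{5}$$
Taking $c_z=G(i-z)$ and a union bound over $i$ gives $\|G*f\|_\infty=o(L)$.

Next take $c_z=\nabla_eG(i-z)$ for $|i-z|>R$, and $c_z=0$ otherwise. Lemma 4 gives $\sum c_z^2=O(\log L)$ and $\max|c_z|=O(1/R)$. Since $\nabla_eG$ sums to zero, it also gives $\sum c_z=O(R)$. As $pR\to0$, (5) shows that w.h.p., for all $i$ and $e$,
$$\nabla_e(G*f)(i)=\sum_{|z-i|\le R}f(z)\nabla_eG(i-z)+o(1).\tag{6}$$

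By (S2), the ball in (6) contains at most four sites of $W$ and at most $4(2r+1)^2$ sites of $Z$. This completes statement 1 and gives $|\nabla\xi|\le\eta/2+o(1)$. The WM sites of this ball farther than $r$ from $i$ contribute at most $400C_0/r\le\eta/2$ to $|\nabla\chi(i)|$ and to $|\nabla\omega(i)|$.

It remains to consider the set $J$ of WM sites within distance $r$ of $i$. If $i\notin Z$, then $J$ is empty, which gives statement 3. If $i\in I$, then $J=\{i\}$ and $\nabla_eG(0)\to-1$, which gives statement 4. If $i\in W\setminus I$, then $J\subseteq W\setminus I$, and $|J|\le3$ by (S1). Lemma 4 then gives statement 5. ∎

### 3.3. The lower bound for random placements

**Theorem 6 (Slow consensus).** *On the square torus, suppose that $(\log L)/L\le p=o(L^{-1/2})$. For each fixed $\delta>0$, w.h.p.*
$$T_\varepsilon\ge\exp\big((\tfrac12-\delta)pL\big)$$
*simultaneously for all inertia vectors $\gamma\in(0,1)^{\mathcal V}$.*

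*Proof.* Here $q=p$. Apply Lemma 5 with a small $\eta$, and take
$$\nu=(1,1),\qquad\varphi=(1-2\eta)\chi-\xi,\qquad\lambda=2(1-9\eta)p .$$
On $I$ we have $\nabla_e\varphi\ge-(1-2\eta)(1+\eta)-\eta\ge-1$. On $W\setminus I$ we have $\nabla_e\varphi\ge-2\eta$. Since $|\nu\cdot e|=1$, condition (3) holds.

For $i\notin W$, let $X=\pm\nu\cdot e-\nabla_e\varphi(i)$ with $e$ uniform on $\mathcal E$. This variable is bounded, so the left side of (2) equals
$$1-\lambda\Delta\varphi(i)+\tfrac12\lambda^2\,\mathbb EX^2+O(\lambda^3).$$
On $Z\setminus W$ we have $\Delta\varphi=\theta+o(1)$, so this is less than $1$ for large $L$. Off $Z$,
$$\Delta\varphi\ge(1-4\eta)p,\qquad\tfrac12\lambda\,\mathbb EX^2\le(1-9\eta)(1+2\eta)^2p\le(1-5\eta)p,$$
and (2) holds again. Since $\|\varphi\|_\infty=o(L)$ and $pL\to\infty$, (4) gives $\log T_\varepsilon\ge(\frac12(1-9\eta)-o(1))pL$. Choose $\eta<\delta/5$. ∎

### 3.4. Regularity at short distances

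For the upper bound, all individuals have the same fixed inertia coefficient $\gamma\in(0,1)$. We use the following comparison principle twice.

**Lemma 7 (Comparison).** *Let $B\subseteq\Omega$, $\alpha>0$, $\kappa=(1-\gamma)L^{-2}$, and $\Psi:\Omega\to[\exp(-L),1]$. Let $H_k:\Omega\to[0,\infty)$ satisfy $H_k\ge\alpha$ on $B$ for $k_0\le k\le k_0+L^4$. Suppose that, for every $b\ge0$ and $k_0\le k<k_0+L^4$,*
$$H_k\ge\alpha\Psi-b\ \text{ on }\Omega\quad\Longrightarrow\quad H_{k+1}\ge(1+\kappa)\alpha\Psi-b\ \text{ on }\Omega\setminus B.\tag{7}$$
*Then $H_{k_0+L^4}\ge\alpha\Psi/2$, provided $L$ is large in terms of $\gamma$.*

*Proof.* We show by induction that $H_k\ge\alpha\Psi-\alpha(1+\kappa)^{k_0-k}$. This is clear for $k=k_0$, and it always holds on $B$. Off $B$, combine (7) with $H_{k+1}\ge H_{k+1}/(1+\kappa)$. Finally, $(1+\kappa)^{-L^4}\le\frac12\exp(-L)$ for large $L$. ∎

We also use the Baillon–Bruck bound, in the form of [7, Theorem 1]. Let $T$ be a nonexpansive self-map of a convex set of diameter $1$ in a normed space. If $x(k+1)=\gamma x(k)+(1-\gamma)Tx(k)$, then $\|Tx(k)-x(k)\|\le(\pi\gamma(1-\gamma)k)^{-1/2}$. For solutions of (1) in $[0,1]^{\mathcal V}$, this gives
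$$\|x(k+1)-x(k)\|_\infty=O(k^{-1/2}).\tag{8}$$

**Lemma 8 (Nearby individuals).** *W.h.p., every solution in $[0,1]^{\mathcal V}$ satisfies*
$$1-x_i(k)+x_j(k)\ge L^{-101}\exp(-200q|i-j|)$$
*for all sites $i,j$ and all $k\ge L^{10}$.*

*Proof.* Fix $i$ and $k$. We may assume $x_i(k)>\frac12$, since otherwise the claim is immediate. By (8), $x_i\ge\frac14$ throughout the time interval $[k-2L^4,k]$. We propagate this lower bound outward from $i$.

*Step 1: a barrier.* Apply Lemma 5 with $\eta=0.01$, and put $\varphi=2\chi+\xi+\omega$. Then $|\nabla\varphi|\le0.04$ off $Z$, and $|\nabla\varphi|\le4K$ everywhere. A shortest lattice path from $i$ to $j$ has at most $2|j-i|$ steps, of which at most $K(1+2|j-i|/\lfloor R\rfloor)$ start in $Z$. Hence $|\varphi(j)-\varphi(i)|\le\frac12|j-i|+4K^2$. The function
$$\sigma(j)=|j-i|+\varphi(j)-\varphi(i)+4K^2+1$$
therefore satisfies
$$1+\tfrac12|j-i|\le\sigma(j)\le2|j-i|+8K^2+1.\tag{9}$$

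Let $\psi(t)=t^{-100}\exp(-100qt)$ and $\Psi=\psi\circ\sigma$. For large $L$, $\Psi$ takes values in $[\exp(-L),1]$. We claim that, for a large constant $\ell$,
$$F_{0,j}(\Psi)\ge(1+q^2)\Psi(j)\qquad\text{whenever }|j-i|\ge\ell.\tag{10}$$

Let $z\in\mathbb Z^2$ be a shortest representative of $j-i$, and put
$$t=\sigma(j),\qquad\mu=100(1/t+q),\qquad X_e=|z+e|-|z|+\nabla_e\varphi(j).$$
Then $\sigma(j+e)\le t+X_e$ and $|X_e|\le1+4K$. We have $\psi'(t)=-\mu\psi(t)$. For large $\ell$ and $L$, we also have $t\le3|z|$, and $\psi''\ge\frac12\mu^2\psi(t)$ within distance $1+4K$ of $t$. Since $\psi$ is decreasing,
$$\Psi(j+e)\ge\Psi(j)\big(1-\mu X_e+\tfrac14\mu^2X_e^2\big).\tag{11}$$
For uniform $e$, Jensen's inequality gives $\mathbb E|z+e|-|z|\le1/(2|z|)$. There are three cases.

- If $j\notin Z$, then $\mathbb EX_e\le1/(2|z|)+3q\le0.03\mu$. Moreover $X_e$ is within $0.05$ of $e\cdot z/|z|$, so $\mathbb EX_e^2\ge\frac14$. The mean of the factor in (11) is at least $1+(\frac1{16}-0.03)\mu^2$.
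- If $j\in Z\setminus W$, then $\mathbb EX_e\le1/(2\ell)-\theta+o(1)\le-\theta/2$. The mean of the factor is at least $1+\mu\theta/2$.
- If $j\in W$, statements 4 and 5 of Lemma 5 give three directions with $X_e\le-\frac12$. By (M), $F_{0,j}(\Psi)\ge(1+\mu/2)\Psi(j)$.

Since $\mu\ge100q$ and $q\to0$, each case gives (10).

*Step 2: the central ball.* Let $B=\{j:|j-i|<\ell\}$. Any two sites of $\mathbb Z^2$ are joined by four internally disjoint paths. Fix such paths from $0$ to every $z\neq0$ with $|z|\le\ell+3$, and translate them to $i$. They lie in a ball of constant radius, which contains at most three WM sites by (S1).

Thus every WA site within distance $\ell+3$ of $i$ is reached from $i$ by a path of bounded length whose sites after $i$ are all WA. A lower bound on opinions passes along each edge of this path in one time step, losing a factor $(1-\gamma)/4$.

A connected group of WM sites meeting $B$ is a path with at most three sites. Its ends have at least three WA neighbors each. By (M), a lower bound passes to the ends and then to the middle site, losing a factor $1-\gamma$ each time. Hence there is a constant $\alpha>0$ such that $x\ge\alpha$ on $B$ throughout $[k-L^4,k]$.

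*Step 3: comparison.* Apply Lemma 7 to the solution $x$, with $\Omega=\mathcal V$ and $k_0=k-L^4$. Condition (7) follows from (10), monotonicity, and $q\ge1/L$. We obtain $x_j(k)\ge\alpha\Psi(j)/2$. By (9), this is at least the claimed bound for large $L$. ∎

### 3.5. The sharp consensus time

**Theorem 9 (Consensus time on the square torus).** *Fix $\varepsilon\in(0,1)$ and a common inertia coefficient $\gamma\in(0,1)$. Let each individual of the square torus be WM independently with probability $p=p(L)$.*

1. *If $p=o(L^{-1/2})$, then w.h.p. the consensus criterion holds. Moreover, there is an absolute constant $C$ such that, for every fixed $\delta>0$, w.h.p.*
$$\big|\log T_\varepsilon-\tfrac12pL\big|\le\delta pL+C\log L .$$
2. *If $pL^{1/2}\to\infty$, then w.h.p. the criterion fails and $T_\varepsilon=\infty$.*

The upper bound uses a barrier that depends on a pair of individuals. Its shape reflects the fact that an isolated WM individual in a profile with gradient $g$ can lag by about $\min\{|g_1|,|g_2|\}$, which vanishes for gradients parallel to an axis. The barrier has to pay for distance $L/2$ along one axis, and can then cover the other direction almost for free.

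*Proof.* A $2\times2$ block of WM individuals is type-dependent cohesive. There are $\lfloor L/2\rfloor^2$ disjoint blocks, each entirely WM with probability $p^4$, independently. This proves statement 2.

The lower bound in statement 1 is Theorem 6 when $p\ge(\log L)/L$, and follows from $T_\varepsilon\ge1$ otherwise. It remains to prove the upper bound, which also implies the criterion. Fix $\delta\in(0,10^{-3}]$, put $\beta=\delta^2/4$, and apply Lemma 5 with $\eta=\beta/100$.

*Step 1: two profiles.* For $y\in\mathbb R^2$, define
$$N_1(y)=(1+\delta)\Big(\sqrt{y_1^2+\delta^4}+\sqrt{y_2^2+\delta^4}\Big),\qquad c_1(y)=\tfrac12|\operatorname{grad}N_1(y)|^2-\beta,$$
$$N_2(y)=\tfrac12+3\delta+\delta|y_2|,\qquad c_2(y)=\beta .$$
Call $(m,y)$ *admissible* if either $m=1$ and $\|y\|_\infty\ge\delta$, or $m=2$ and $|y_2|\ge\delta$. For an admissible pair, $g=\operatorname{grad}N_m(y)$ and $c=c_m(y)$ satisfy
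$$\|g\|_\infty\le1.1,\qquad|g|^2=2c+2\beta,\qquad\min\{|g_1|,|g_2|\}+\beta\le c\le2.\tag{12}$$
For $m=2$ this is immediate from $g=(0,\pm\delta)$. For $m=1$, only the lower bound on $c$ needs an argument. We have $\|g\|_\infty^2\ge(1+\delta)^2/(1+\delta^2)\ge1+\delta$. With $s=\min\{|g_1|,|g_2|\}$, it follows that
$$\tfrac12|g|^2-s\ge\tfrac12\big(\delta+(1-s)^2\big)\ge2\beta .$$

*Step 2: the barrier.* For sites $i,j$ and any representative $z\in\mathbb Z^2$ of $i-j$, put
$$S_m(i,j,z)=LN_m(z/L)+c_m(z/L)\big(\chi(i)+\chi(j)\big)+(\xi+\omega)(i)+(\xi+\omega)(j).$$
Let $S(i,j)$ be the minimum over $m\in\{1,2\}$ and all representatives $z$, and let $\Psi=\exp(-qS)$. Uniformly, $S_m=LN_m(z/L)+o(L)$. Hence, for large $L$,
$$0\le S\le(\tfrac12+4\delta)L.\tag{13}$$

Let $B=\{(i,j):|i-j|\le2\delta L\}$. Fix $(i,j)\notin B$, and let $(m,z)$ attain the minimum. We check that $(m,z/L)$ is admissible. Every representative has $\|z\|_\infty\ge\delta L$, which settles $m=1$. Suppose that $m=2$ and $|z_2|<\delta L$. Replacing $z_1$ by a representative with $|z_1|\le L/2$ gives $N_1\le\frac12+2\delta$, whereas $N_2\ge\frac12+3\delta$. This contradicts minimality.

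Let $g$ and $c$ be the values in (12) at $(m,z/L)$, and put $\varphi=c\chi+\xi+\omega$. For $e,e'\in\mathcal E$, define
$$X(e,e')=S_m(i+e,j+e',z+e-e')-S_m(i,j,z).$$
Because $S$ is a minimum,
$$\Psi(i+e,j+e')\ge\Psi(i,j)\exp(-qX(e,e')).\tag{14}$$

Near admissible points, $N_m$ and $c_m$ have uniformly bounded first and second derivatives. Taylor expansion and $\|\chi\|_\infty=o(L)$ give
$$X(e,e')=Y_e+Y'_{e'}+o(1),\tag{15}$$
where
$$Y_e=g\cdot e+\nabla_e\varphi(i),\qquad Y'_{e'}=-g\cdot e'+\nabla_{e'}\varphi(j).$$
For opposite moves we have the more precise estimate
$$\tfrac14\sum_eX(e,-e)=\Delta\varphi(i)+\Delta\varphi(j)+O(1/L).\tag{16}$$
Indeed, the terms $2g\cdot e$ and $2L^{-1}(\operatorname{grad}c_m\cdot e)(\chi(i)+\chi(j))$ cancel in the average. The remaining errors are $O(L^{-1}(1+K)+L^{-2}\|\chi\|_\infty)$.

*Step 3: one update.* Take a solution in $[0,1]^{\mathcal V}$. Put $u=\mathbf 1-x$ and $H_k(i,j)=u_i(k)+x_j(k)\ge0$. We verify (7) at the pair $(i,j)$ fixed above, suppressing the time index of $u$ and $x$.

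If $i\in W$, at least three directions satisfy $Y_e\le-\beta/2$. To see this for $i\in I$, note that three directions have $g\cdot e\le\min\{|g_1|,|g_2|\}$. For these, (12) and statement 4 of Lemma 5 give
$$Y_e\le(c-\beta)-c(1-\eta)+2\eta\le-\beta+4\eta .$$
For $i\in W\setminus I$, statement 5 gives three directions with $Y_e\le1.1+3\eta-7$.

Now choose a direction $e$ as follows. If $i\notin W$, let $e$ be uniform. If $i\in W$, let $e$ minimize $u_{i+e}$ among the three directions just found. Using (M) in the second case, we have $F_{0,i}(u)\ge\mathbb Eu_{i+e}$. Choose $e'$ for $j$ in the same way, using $x$ and $Y'$.

Suppose that $H_k\ge\alpha\Psi-b$ everywhere. Under any coupling of $e$ and $e'$, (14) gives
$$F_{0,i}(u)+F_{0,j}(x)\ge\mathbb EH_k(i+e,j+e')\ge\alpha\Psi(i,j)\,\mathbb E\exp(-qX)-b.\tag{17}$$
We claim that some coupling satisfies
$$\mathbb E\exp(-qX)\ge1+\beta q^2.\tag{18}$$

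First suppose that $i$ or $j$ lies in $Z$. At a WM site, the mean of $Y$ is at most $-\beta/2$. At a WA site it equals $\Delta\varphi=-\theta1_Z+o(1)$. The same holds for $Y'$. By (15), $\mathbb EX\le-\min\{\theta,\beta/2\}+o(1)$. Since $\exp(-qX)\ge1-qX$ and $q\to0$, (18) follows.

Now suppose that neither site lies in $Z$, and take $e'=-e$. By (16), statement 2 of Lemma 5, and $1/L=o(q)$,
$$\mathbb EX\le2(c+\eta)q+o(q).$$
By (15) and statement 3, $|X-2g\cdot e|\le9\eta$. Therefore $\mathbb EX^2\ge2|g|^2-40\eta$. Expanding the exponential and using (12),
$$\mathbb E\exp(-qX)\ge1+q^2\big(|g|^2-2c-22\eta-o(1)\big)=1+q^2\big(2\beta-22\eta-o(1)\big).$$
This proves (18).

Since the inertia coefficient is common,
$$H_{k+1}(i,j)=\gamma H_k(i,j)+(1-\gamma)\big(F_{0,i}(u)+F_{0,j}(x)\big).$$
For large $L$ we have $\beta q^2\ge L^{-2}$, so (17) and (18) imply (7).

*Step 4: contraction.* By Lemma 8, for $k\ge L^{10}$ we have $H_k\ge\alpha$ on $B$, where $\alpha=L^{-101}\exp(-400\delta qL)$. Apply Lemma 7 with $\Omega=\mathcal V\times\mathcal V$, and put $k_1=L^{10}+L^4$. By (13),
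$$1-D(x(k_1))=\min H_{k_1}\ge\vartheta,\qquad\vartheta=\tfrac12L^{-101}\exp\big(-(\tfrac12+404\delta)qL\big).$$
This holds for every solution in $[0,1]^{\mathcal V}$. By affine invariance, any $k_1$ consecutive updates multiply the diameter of any solution by at most $1-\vartheta$. Thus
$$T_\varepsilon\le k_1\big\lceil\vartheta^{-1}\log(1/\varepsilon)\big\rceil .$$
Since $qL\le pL+\log L$, we obtain $\log T_\varepsilon\le(\frac12+404\delta)pL+113\log L$ for large $L$. As $\delta$ can be arbitrarily small, the proof is complete. ∎

**Remark 10 (Half-weight ties).** The slowdown does not require exact ties in the weights. On the square torus, a WM response is the ordinary median of five opinions: the individual's own and those of its four neighbors. If each WM individual instead gives weight close to $\frac15$ to each of these five, no set carries exactly half of its weight. The dynamics, and hence Theorems 6 and 9, are unchanged.

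## 4. Conclusion

The cohesive-set criterion decides whether a finite mixed population always reaches consensus, but it does not ensure consensus in polynomial time. On the square torus with random types and common inertia, the worst-case consensus time is $L^{O(1)}\exp((\frac12+o(1))pL)$ throughout the range $p=o(L^{-1/2})$, where the criterion holds with high probability. It becomes superpolynomial as soon as $p\gg(\log L)/L$. Periodic placements of any fixed positive density give exponential lower bounds on symmetric finite-range lattices, and permanent dissensus on their infinite versions.

Two questions remain open. Our matching upper bound assumes a common inertia coefficient, and we have not shown that the constant $\frac12$ stays exact under individual-specific inertia. Our lower bounds on the square torus start from spatially polarized opinions, and the consensus time there from independent random opinions remains to be determined.
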